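# Exponential lower bounds for the multi-cut constraints of multi-depot routing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-depot routing, each vehicle has to finish at the depot it left. Bektaş, Gouveia & Santos (2017) impose this with multi-cut constraints (MCCs), whose general form has one family for each subset of the $p$ depots. These can be separated, or modeled with auxiliary variables, through $2^{p-1}$ flow problems. This paper gives matching lower bounds on the base 2. For every $\varepsilon>0$, if $p$ is large and the number of clients is at least a suitable polynomial in $p$, then every linear extended formulation of the MCC relaxation has at least $(2-\varepsilon)^p$ inequalities. Deciding whether an MCC is violated is NP-complete and, under the Strong Exponential Time Hypothesis, cannot be done in time $(2-\varepsilon)^p$ times a polynomial. If all depots must be used, the same conditional bound applies to solving the relaxation, even under the triangle inequality. If depots are optional and the triangle inequality holds, then neither the MCCs nor the three-index flow formulation improves the linear programming bound, whether or not costs are symmetric.

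**Keywords:** multi-depot routing; path elimination; separation; extended formulations; computational complexity.

## 1 Introduction

A multi-depot routing problem (MDRP) asks for a cheapest set of routes that visit given clients from several depots. Its formulations must exclude circuits with no depot, which is done by subtour elimination constraints. They must also exclude paths between different depots, which is done by path elimination constraints.

Path elimination constraints in undirected variables were studied by Laporte et al. (1986), Belenguer et al. (2011) and Benavent & Martínez-Sykora (2013). For directed variables, Bektaş et al. (2017) introduced the multi-cut constraints. A $k$-MCC is indexed by a set of $k$ depots and a set of clients. Those authors showed that the 1-MCCs are exactly the projection of a compact flow system, and that a stronger three-index system implies the $k$-MCCs for all $k$. Further formulations and inequalities appear in Bektaş et al. (2020) and Uit het Broek et al. (2021).

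The 2017 paper raises three questions about the general MCCs. The first is whether they too are the projection of the compact system that implies them. The second is whether they can be separated without trying half of all depot subsets. There was reason to hope so, since Belenguer et al. (2011) avoid such an enumeration for their own constraints. The third is when they improve the linear programming (LP) bound. They never do for symmetric costs, and in the asymmetric experiments with optional depots they almost never did.

The MCCs resemble the cut condition for multicommodity flows, which is hard to check in general networks (Matula & Shahrokhi 1990). Here, however, the capacities obey degree and subtour elimination constraints, and the relevant parameter is the number of depots, which is usually much smaller than the number of clients. We know of no earlier lower bound for the MCCs.

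This paper contributes the following:

1. We show that the slacks of the MCCs can reproduce any sum of pairwise interactions between small blocks of binary variables, using one depot per variable, two per block and two more (Proposition 1).
2. We deduce that, for sufficiently many (polynomially many) clients, every linear extended formulation of the MCC relaxation needs $(2-\varepsilon)^p$ inequalities. This bound is unconditional and the base 2 is optimal (Proposition 2).
3. We prove that separation is NP-complete and that, under the Strong Exponential Time Hypothesis, the base 2 of the enumeration is optimal. Hardness carries over to solving the LP when all depots must be used (Propositions 3 and 4).
4. We prove that, with optional depots and the triangle inequality, the MCCs and the three-index system leave the LP bound unchanged (Proposition 5).

## 2 Formulations with Multiple Depots

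Let $V=D\cup C$ consist of $p$ depots and $q$ clients, and let $n=p+q$. The arc set $A$ contains all ordered pairs of distinct nodes, except pairs of depots. We write $x(S_1,S_2)$ for the sum of $x_{ij}$ over the arcs from $S_1$ to $S_2$. Without path elimination, the LP relaxation minimizes $\sum c_{ij}x_{ij}$ subject to

$$
\begin{aligned}
x(d,C)=x(C,d)&=y_d &&\forall d\in D &&(1)\\
x(i,V)=x(V,i)&=1 &&\forall i\in C &&(2)\\
x(V\setminus S,S)&\ge 1 &&\forall S\subseteq C,\ S\neq\emptyset &&(3)\\
x\ge 0,\quad y&\le 1. && &&(4)
\end{aligned}
$$

This system defines the polytope $P^L$ of the *location* variant, in which depots are optional. Its face $y=1$ is the polytope $P^F$ of the *fixed* variant, for which we omit $y$. A *route* is a circuit with exactly one depot and at least one client.

### 2.1 Eliminating paths between depots

The MCCs are

$$x(D',S)+x(C\setminus S,S)+x(C\setminus S,D')\ \ge\ y(D')\qquad\forall D'\subseteq D,\ \forall S\subseteq C. \tag{5}$$

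Those with $|D'|=k$ are the $k$-MCCs. Adding (5) to $P^L$ and $P^F$ gives the polytopes $M^L$ and $M^F$.

The three-index system has, for each depot $d$, a vector $z^d\ge0$ that vanishes on the arcs incident to other depots. It requires

$$
\begin{aligned}
z^d(d,C)=z^d(C,d)&=y_d &&\forall d\in D &&(6)\\
z^d(i,V)&=z^d(V,i) &&\forall d\in D,\ \forall i\in C &&(7)\\
\textstyle\sum_{d\in D}z^d&\le x. && &&(8)
\end{aligned}
$$

Let $Q^L$ and $Q^F$ be the sets of points of $P^L$ and $P^F$ for which such vectors exist. Bektaş et al. (2017, Proposition 3) show that $Q^L\subseteq M^L$ and $Q^F\subseteq M^F$.

### 2.2 Rewriting the multi-cut inequalities

A *signing* is a map $s:V\to\{0,1\}$. It selects the MCC with $D'=\{d\in D:s_d=1\}$ and $S=\{i\in C:s_i=0\}$, and every MCC arises in this way. Let $\lambda(s,x)$ be the slack of this inequality, that is, its left-hand side minus its right-hand side, with $y$ given by (1).

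In the spirit of signed graphs (Harary 1953), call an arc $(i,j)$ *frustrated* if $j\in C$ and $s_i\ne s_j$, or if $j\in D$ and $s_i=s_j$.

**Lemma 1.** *If $(x,y)$ satisfies (1) and (2), then the total $x$-value of the frustrated arcs is $y(D)+2\lambda(s,x)$.*

*Proof.* Let $F_1$ and $F_0$ be the values of the frustrated arcs whose tail has sign 1 and 0, respectively. Then $F_1$ is the left-hand side of (5). Put $\hat s_j=s_j$ for clients and $\hat s_j=1-s_j$ for depots. By (1) and (2),

$$F_1-F_0=\sum_{(i,j)\in A}x_{ij}(s_i-\hat s_j)=\sum_{d\in D}y_d(2s_d-1)=2y(D')-y(D).$$

Hence $F_1+F_0=y(D)+2(F_1-y(D'))$. $\square$

Complementing all signs leaves the set of frustrated arcs, and therefore the slack, unchanged. This recovers the observation of Bektaş et al. (2017, Proposition 5) that $2^{p-1}$ depot sets suffice. For each of them, the inequalities (5) amount to one maximum flow problem.

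The *word* of a route $(d,i_1,\dots,i_h,d)$ is the sequence

$$s_d,\ s_{i_1},\ \dots,\ s_{i_h},\ 1-s_d .$$

The frustrated arcs of the route correspond to the changes of value in its word, so their number is odd. If this number is $2\delta+1$, we call $\delta$ the *defect* of the route. The defect is zero exactly when the word is monotone. By Lemma 1, if $X\in P^F$ is the incidence vector of $p$ routes, then

$$\lambda(s,X)=\text{the sum of the defects of the routes of }X. \tag{9}$$

## 3 Encoding Functions by Multi-cut Inequalities

Let $I_1,\dots,I_r$ be nonempty subsets of $\{1,\dots,m\}$, each of size at most $b$. We call them *blocks*. They may overlap and need not cover all indices. A function $f:\{0,1\}^m\to\mathbb Z$ is *pairwise* if it is given in the form

$$f(\sigma)=\sum_{j=1}^r\sum_{l=1}^r\varphi_{jl}\big(\sigma|_{I_j},\sigma|_{I_l}\big),$$

where each $\varphi_{jl}$ is a table of integers.

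**Proposition 1.** *Let $p=m+2r+2$ and $q\ge 3p+r2^{b+1}$. There are signings $s^\sigma$, $\sigma\in\{0,1\}^m$, depending only on the blocks and on $q$, such that $s^\sigma$ gives sign 1 to exactly $1+\sum_k\sigma_k$ depots and the following holds. For every pairwise function $f$, there are a point $x\in P^F$ and a positive integer $\Lambda$ with*

*(a) $\lambda(s^\sigma,x)=f(\sigma)/\Lambda$ for all $\sigma$;*

*(b) $x\in M^F$ if and only if $f(\sigma)\ge0$ for all $\sigma$.*

*The point $x$ can be computed in time polynomial in $q$ and the size of the tables.*

The point $x$ will be a convex combination of integer points of $P^F$, only one of which contains a path between depots. We borrow two classical devices. Quadratic functions with nonpositive cross terms can be written as cut functions (Picard & Ratliff 1975), and an integer can be stored as the position at which a chain is cut (Ishikawa 2003).

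*Proof.* **Nodes and signings.** The depots are $d^0,d^1$, a depot $d_k$ for each $k\le m$, and depots $e_j,e'_j$ for each block. Put $N_j=2^{|I_j|}$. The *working clients* are

- $a^0$ and $a^1$;
- $u_k$ and $v_k$ for $1\le k\le m$;
- $w_{jh}$ and $w'_{jh}$ for $1\le j\le r$ and $1\le h\le N_j-1$.

At least $p$ clients remain. We distribute them among the depots, at least one each, and call them *residents*. In every circuit below, the residents of a depot are visited immediately after it. We omit them from the notation.

For each block, assign the numbers $1,2,4,\dots,N_j/2$ as weights $\beta_{jk}$ to the indices $k\in I_j$. Given $\sigma$, let $\tau_j=\sum_{k\in I_j}\beta_{jk}\sigma_k$. This integer lies in $\{0,\dots,N_j-1\}$ and determines $\sigma|_{I_j}$. The signing $s^\sigma$ is defined as follows.

| Nodes | Sign |
|---|---|
| $d^1,\ a^1$ | $1$ |
| $d^0,\ a^0,\ e_j,\ e'_j$ | $0$ |
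| $d_k,\ u_k$ | $\sigma_k$ |
| $v_k$ | $1-\sigma_k$ |
| $w_{jh}$ | $1$ exactly when $h\le\tau_j$ |
| $w'_{jh}$ | $1$ exactly when $h\le N_j-1-\tau_j$ |
| a resident | the sign of its depot |

**Integer points.** The *home solution* $H$ consists of the routes

$$(d^0,a^0,d^0),\qquad (d^1,a^1,d^1),\qquad (d_k,u_k,v_k,d_k),$$

$$(e_j,w_{j,N_j-1},\dots,w_{j1},e_j),\qquad (e'_j,w'_{j,N_j-1},\dots,w'_{j1},e'_j).$$

Under every $s^\sigma$, all their words are monotone, and they remain so when working clients are removed. In particular, $\lambda(s^\sigma,H)=0$. We modify $H$ in three ways.

i) The point $Z$ replaces the first two routes by the single circuit $(d^1,a^1,d^0,a^0,d^1)$. Every circuit still contains a depot, so $Z\in P^F$. By Lemma 1, the integer $\lambda(s,Z)$ is at least $-1$. It can equal $-1$ only if the new circuit has no frustrated arc, which requires

$$s_{d^1}=s_{a^1}\ne s_{a^0}. \tag{10}$$

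For all $\sigma$ we have $\lambda(s^\sigma,Z)=-1$.

ii) For $k\le m$ and $\alpha\in\{0,1\}$, the point $U^{k\alpha}$ moves $a^\alpha$ between $u_k$ and $v_k$. Then $\lambda(s^\sigma,U^{k\alpha})=0$. Conversely, suppose that $s_{a^0}=0$, $s_{a^1}=1$ and $\lambda(s,U^{k0})=\lambda(s,U^{k1})=0$. Monotonicity of the word for $\alpha=s_{d_k}$ and for $\alpha=1-s_{d_k}$ gives, respectively,

$$s_{u_k}=s_{d_k}\qquad\text{and}\qquad s_{v_k}=1-s_{d_k}. \tag{11}$$

iii) For distinct working clients $i$ and $i'$, the point $X^{ii'}$ moves $i$ and $i'$, in this order, to the end of the route of $d^1$. If $s_{d^1}=1$, the word of that route starts with 1 and ends with $s_i,s_{i'},0$. Thus (9) gives

$$\lambda(s,X^{ii'})\ge(1-s_i)s_{i'}, \tag{12}$$

with equality for every $s^\sigma$.

The residents keep all routes nonempty. Hence $H$, $U^{k\alpha}$ and $X^{ii'}$ each consist of $p$ routes, and their slacks are nonnegative integers for every signing.

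**A polynomial.** In this step, the name of a working client also denotes its sign. Call a multilinear polynomial in the variables $u,v,w,w'$ *admissible* if it has degree at most two, integer coefficients, and no positive coefficient on a term of degree two.

Put $t_j=\sum_{k\in I_j}\beta_{jk}u_k$ and $t'_j=\sum_{k\in I_j}\beta_{jk}v_k$. The polynomials

$$R_j=\sum_{h=1}^{N_j-1}(2h-1-2t_j)\,w_{jh}+t_j(N_j-1-t'_j),$$

$$R'_j=\sum_{h=1}^{N_j-1}(2h-1-2t'_j)\,w'_{jh}+t'_j(N_j-1-t_j)$$

are admissible.

Suppose that $u_k=\sigma_k$ and $v_k=1-\sigma_k$ for all $k$. Then $t_j=\tau_j$, and the last term of $R_j$ equals $\tau_j^2$. The coefficient of $w_{jh}$ is negative for $h\le\tau_j$ and positive otherwise, and the negative coefficients add up to $-\tau_j^2$. Therefore $R_j=0$ if the clients $w_{jh}$ have the signs prescribed by $s^\sigma$, and $R_j\ge1$ otherwise. The same holds for $R'_j$ and the clients $w'_{jh}$.

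Under $s^\sigma$, the indicator of $\tau_j=h$ is $w_{jh}-w_{j,h+1}$, with the conventions $w_{j0}=1$ and $w_{jN_j}=0$. Consequently, $f(\sigma)$ is the value at $s^\sigma$ of a multilinear quadratic polynomial in the $w_{jh}$ with integer coefficients. In each quadratic term with a positive coefficient, replace one factor $w_{jh}$ by $1-w'_{j,N_j-h}$, which has the same value under $s^\sigma$. This gives an admissible polynomial $\Phi$ with $\Phi(s^\sigma)=f(\sigma)$.

Let $\Gamma$ be the sum of the absolute values of all coefficients of $\Phi$, so that $\Phi\ge-\Gamma$ at every signing. Define the admissible polynomial

$$\Psi=\Phi+\Gamma\sum_{j=1}^r(R_j+R'_j).$$

When $s_{a^0}=0$ and $s_{a^1}=1$, we have the identities

$$-s_is_{i'}=(1-s_i)s_{i'}-s_{i'},\qquad s_i=(1-s_{a^0})s_i,$$

$$-s_i=(1-s_i)s_{a^1}-1,\qquad 1=(1-s_{a^0})s_{a^1}.$$

Applying them to the quadratic, linear and constant terms in turn, we obtain nonnegative integers $K$ and $\mu_{ii'}$ such that, for all these signings,

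$$\Psi(s)=-K+\sum_{i\ne i'}\mu_{ii'}(1-s_i)s_{i'}. \tag{13}$$

**The point.** Let

$$x=\frac1\Lambda\Big(H+KZ+K\sum_{k,\alpha}U^{k\alpha}+\sum_{i\ne i'}\mu_{ii'}X^{ii'}\Big),$$

where $\Lambda$ is the sum of the multipliers. Then $x\in P^F$, and the construction takes polynomial time. The slack is an affine function of $x$, so i)–iii) and (13) give $\Lambda\lambda(s^\sigma,x)=\Psi(s^\sigma)=f(\sigma)$. This proves (a) and the "only if" part of (b).

For the other part, let $s$ be any signing with $\lambda(s,x)<0$. Only $Z$ can contribute a negative amount, so $\lambda(s,Z)=-1$. By (10), after complementing $s$ if necessary, $s_{d^1}=s_{a^1}=1$ and $s_{a^0}=0$.

A positive slack at any $U^{k\alpha}$ would cancel the contribution $-K$ of $Z$. Hence (11) holds for all $k$. Put $\sigma_k=s_{d_k}$. By (12) and (13),

$$\Psi(s)\le\Lambda\lambda(s,x)<0.$$

Since $\Phi\ge-\Gamma$, all $R_j$ and $R'_j$ vanish at $s$. Thus $s$ agrees with $s^\sigma$ on the working clients, and $f(\sigma)=\Psi(s)<0$. $\square$

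## 4 Complexity Results

### 4.1 The size of extended formulations

An *extended formulation* of a polytope is a system of linear equations and inequalities, possibly in additional variables, whose solution set projects onto the polytope. Its *size* is the number of inequalities.

We use the rectangle covering argument of Yannakakis (1991). Squares of affine functions serve as slacks, as in the bounds for the correlation polytope by Fiorini et al. (2015) and Kaibel & Weltge (2015). The latter bound has base 1.5. To reach base 2, we use random functions of whole blocks together with sunflowers, which Lovett et al. (2022) have used in related communication lower bounds.

**Lemma 2.** *Let $r,b\ge1$, let $\Omega=\{0,1\}^b$, and write $\rho\in\Omega^r$ as $(\rho_1,\dots,\rho_r)$. There are functions $\gamma_j:\Omega^2\to\{0,1\}$, vanishing on the diagonal, such that*

$$f_\rho(\sigma)=\Big(1-\sum_{j=1}^r\gamma_j(\rho_j,\sigma_j)\Big)^2$$

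*has the following property. If $\mathcal R\subseteq\Omega^r$ and $f_\rho(\sigma)>0$ for all $\rho,\sigma\in\mathcal R$, then $|\mathcal R|\le(4r^3b)^r$.*

*Proof.* Set each off-diagonal value of each $\gamma_j$ to 1 independently with probability $1/(2r)$. Let $\ell=4r^2b+1$. Call $\ell$ distinct vectors of $\Omega^r$ a *sunflower* if, in each coordinate, they are either all equal or all different.

Fix a sunflower, and let $h\ge1$ be the number of coordinates in which its members differ. For an ordered pair $(\rho,\sigma)$ of distinct members,

$$\Pr[f_\rho(\sigma)=0]=\frac h{2r}\Big(1-\frac1{2r}\Big)^{h-1}\ge\frac1{4r}.$$

These $\ell(\ell-1)$ events depend on disjoint sets of random values. The probability that none occurs is therefore at most $e^{-\ell(\ell-1)/(4r)}=e^{-rb\ell}$. There are at most $2^{rb\ell}$ sunflowers. Hence, for some choice of the $\gamma_j$, every sunflower contains a pair with $f_\rho(\sigma)=0$, and so $\mathcal R$ contains no sunflower.

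Erdős & Rado (1960) proved that any family of more than $r!(\ell-1)^r$ sets of size $r$ contains $\ell$ sets whose pairwise intersections all coincide. For the sets $\{(j,\rho_j):j\le r\}$, such a subfamily is a sunflower in our sense. Thus $|\mathcal R|\le r!(4r^2b)^r\le(4r^3b)^r$. $\square$

**Proposition 2.** *Both $M^F$ and $M^L$ have extended formulations of size $O(2^pn^2)$. Conversely, fix $\kappa>4$. If $p$ is sufficiently large and $q\ge p^{\kappa+2}$, then every extended formulation of $M^F$ or $M^L$ has size at least $2^{(1-4/\kappa)p}$.*

*Proof.* For the upper bound, model (3) by one flow for each client and (5) by one flow for each depot set.

For the lower bound it suffices to consider $M^F$, which is obtained from $M^L$ by adding equations. Let

$$b=\lceil\kappa\log_2p\rceil,\qquad r=\Big\lfloor\frac{p-2}{b+2}\Big\rfloor,\qquad m=p-2r-2\ge rb.$$

Take $r$ disjoint blocks of size $b$. For large $p$ we have $3p+r2^{b+1}\le p^{\kappa+2}$, so Proposition 1 applies. Identify $\Omega^r$ with the vectors of $\{0,1\}^m$ that vanish outside the blocks.

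Each function $f_\rho$ of Lemma 2, regarded as independent of the variables outside the blocks, is pairwise and nonnegative. Proposition 1 therefore gives points $x^\rho\in M^F$ with

$$\lambda(s^\sigma,x^\rho)=f_\rho(\sigma)/\Lambda_\rho\qquad\forall\rho,\sigma\in\Omega^r.$$

Consider an extended formulation of size $t$. Choose a solution that projects onto $x^\rho$, and let $\xi_i(\rho)\ge0$ be its slack in the $i$-th inequality. The MCC selected by $s^\sigma$ is valid for the formulation. By Farkas' lemma, its slack on the solution set equals a nonnegative combination of the $t$ slacks plus a nonnegative constant. The constant is zero, because $H\in M^F$ and $\lambda(s^\sigma,H)=0$. Hence there are multipliers $\pi_i(\sigma)\ge0$ with

$$f_\rho(\sigma)/\Lambda_\rho=\sum_{i=1}^t\xi_i(\rho)\,\pi_i(\sigma).$$

Let $\mathcal R_i=\{\rho:\xi_i(\rho)>0,\ \pi_i(\rho)>0\}$. These sets cover $\Omega^r$, since $f_\rho(\rho)=1$. Moreover, $f_\rho(\sigma)>0$ whenever $\rho,\sigma\in\mathcal R_i$. Lemma 2 and $rb\le p$ give $|\mathcal R_i|\le(4p^3)^r$. It follows that

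$$\log_2t\ \ge\ r\,(b-2-3\log_2p)=\Big(1-\frac3\kappa-o(1)\Big)p,$$

which is at least $(1-4/\kappa)p$ for large $p$. $\square$

The polytopes $Q^F$ and $Q^L$ have extended formulations of polynomial size. Taking $\kappa=5$ and $q=p^7$, we see that their inclusions in $M^F$ and $M^L$ are strict for large $p$. The proposition also shows that no other compact linear system has the general MCCs as its projection.

### 4.2 Separation of the multi-cut inequalities

The Strong Exponential Time Hypothesis (SETH), which originates in Impagliazzo & Paturi (2001), asserts that there is no $\varepsilon>0$ such that, for every fixed clause width, satisfiability of formulas in $m$ variables can be decided in time $O((2-\varepsilon)^m)$.

We use the sparsification lemma of Impagliazzo et al. (2001). For a fixed width and a fixed $\eta>0$, it rewrites a formula in $m$ variables as a disjunction of at most $2^{\eta m}$ formulas of that width in the same variables, each with $O(m)$ clauses. This takes time $2^{\eta m}m^{O(1)}$.

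**Proposition 3.** *Consider the problem of deciding whether a given rational point of $P^F$ violates an MCC.*

*(a) The problem is NP-complete.*

*(b) Under SETH, for no $\varepsilon>0$ can it be solved in time $(2-\varepsilon)^p$ times a polynomial in the input size.*

*(c) Deciding whether a $k$-MCC is violated is W[1]-hard with parameter $k$.*

*The same statements hold for $P^L$.*

*Proof.* Since $P^F\subseteq P^L$, it suffices to prove hardness for $P^F$.

(a) A violated inequality is a certificate. Given a 3-CNF formula, take one block for each clause, consisting of its variables. Let $f(\sigma)$ be the number of unsatisfied clauses minus one. This function is pairwise, and it takes a negative value exactly when the formula is satisfiable. Now apply Proposition 1.

(b) Take a formula of fixed width with $m$ variables and $O(m)$ clauses. Split the clauses into $r=O(m/\log m)$ groups of at most $\lceil\log_2m\rceil$ clauses, and let each block consist of the variables of one group. The function $f$ of part (a) is pairwise for these blocks, and $2^b=m^{O(1)}$. In polynomial time, Proposition 1 produces an equivalent separation instance with $p=m+o(m)$ depots.

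An algorithm as in the statement, combined with sparsification, would thus decide satisfiability for every fixed width in time $2^{\eta m}(2-\varepsilon)^{m+o(m)}m^{O(1)}$. Choosing $\eta$ with $2^\eta(2-\varepsilon)<2$, independently of the width, contradicts SETH.

(c) Given a graph on $m$ vertices, take singleton blocks and

$$f(\sigma)=\Big(\sum_i\sigma_i-(k-1)\Big)^2+\sum_{\{i,j\}\text{ not an edge}}\sigma_i\sigma_j-1.$$

This function is negative exactly at the incidence vectors of cliques of size $k-1$. If such a clique $\sigma$ exists, then $s^\sigma$ selects a violated $k$-MCC. Otherwise no MCC is violated. Finding a clique of a given size is W[1]-hard (Downey & Fellows 1995). $\square$

### 4.3 Computing the bound in the fixed variant

**Proposition 4.** *Finding a cheapest point of $M^F$ is NP-hard under Turing reductions. Under SETH, for no $\varepsilon>0$ can it be done in time $(2-\varepsilon)^p$ times a polynomial in the input size. Both statements hold for positive, possibly asymmetric, costs that satisfy the triangle inequality.*

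*Proof.* Every point of $M^F$ has $\sum x_{ij}=n$, so adding one constant to all arc costs preserves the optimal solutions. After adding $3\max|c_{ij}|+1$, all costs are positive and within a factor of two of each other. They then satisfy the triangle inequality. An algorithm for such costs therefore optimizes any linear function over $M^F$.

For a polytope defined by inequalities of polynomial encoding length, separation can be done in polynomial time with polynomially many calls to an optimization oracle for that polytope (Grötschel et al. 1988, Theorem 6.4.9). The calls leave $p$ unchanged, so Proposition 3 applies. $\square$

### 4.4 Computing the bound in the location variant

With optional depots, the triangle inequality has a very different effect. The next proof uses splitting-off, as in the parsimonious property of Goemans & Bertsimas (1993). We allow opening costs $o_d$, which add $\sum_do_dy_d$ to the objective.

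**Proposition 5.** *Suppose that $c_{ij}\le c_{id}+o_d+c_{dj}$ for all distinct clients $i,j$ and all depots $d$. Then the optimal values over $P^L$, $M^L$ and $Q^L$ are equal.*

*Proof.* Among the optimal points of $P^L$, choose $(x,y)$ with $y(D)$ minimum. Since $Q^L\subseteq M^L\subseteq P^L$, it suffices to show that $(x,y)\in Q^L$.

Call a nonempty client set *tight* if (3) holds for it with equality. Singletons are tight by (2). By submodularity of the cut function, the union of two intersecting tight sets is tight. Hence the maximal tight sets partition $C$.

Suppose that $x_{id}>0$ and $x_{dj}>0$ for a depot $d$ and clients $i,j$ in different maximal tight sets. Decrease $x_{id}$, $x_{dj}$ and $y_d$ by a small amount, and increase $x_{ij}$ by the same amount. This preserves (1), (2) and (4). The left-hand side of (3) decreases only for sets containing both $i$ and $j$, none of which is tight. The new point is thus feasible and no more expensive, and it has a smaller $y(D)$, a contradiction. Therefore all neighbors of a depot in the support of $x$ lie in one maximal tight set.

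Fix a maximal tight set $S$ and a client $h\in S$. Contract $V\setminus S$ to a node $\omega$, keeping parallel arcs and deleting loops. Then $x$ is a circulation in which one unit leaves $\omega$. By (3) and the max-flow/min-cut theorem, there is a unit flow $g\le x$ made up of simple paths from $\omega$ to $h$. It saturates all arcs leaving $\omega$.

The remainder $x-g$ is a unit flow from $h$ to $\omega$ that uses no arc leaving $\omega$. In a decomposition of it into paths and cycles, the paths therefore saturate all arcs entering $\omega$.

Let $d$ be a depot with $y_d>0$ whose neighbors lie in $S$. The paths of $g$ that start with an arc out of $d$ have total weight $y_d$. So do the paths of $x-g$ that end with an arc into $d$. Let $z^d$ be the sum of both collections. They meet at $h$, so $z^d$ satisfies (6) and (7), and it touches no other depot.

No path is assigned to two depots, and different maximal tight sets use disjoint sets of arcs. Setting $z^d=0$ when $y_d=0$, we obtain (8). $\square$

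The conclusion remains true if (8) is written as an equality. Indeed, by (1), (2) and (6)–(8), the vector $x-\sum_dz^d$ is a nonnegative circulation on the arcs between clients, and it can be added to any one $z^d$. This argument needs no assumption on the costs and applies to both variants. It confirms the conjecture of Bektaş et al. (2017) that the equality and inequality forms give the same bound.

## 5 Conclusions

The general MCCs lie between two relaxations that have compact formulations, the one given by the 1-MCCs and the three-index system. Even so, with sufficiently many clients they need essentially $2^p$ inequalities in any linear formulation, and under SETH the base 2 of their exact separation cannot be reduced. Anyone who needs their full strength with many depots should impose the stronger system (6)–(8), or cuts derived from it.

Under the triangle inequality, their role is now settled in three of the four cases. They leave the LP bound unchanged for symmetric costs in both variants (Bektaş et al. 2017, Proposition 4), and for asymmetric costs in the location variant (Proposition 5). In the remaining case, with fixed depots and asymmetric costs, solving their relaxation is NP-hard. Proposition 5 agrees with the experiments of Bektaş et al. (2017), although their perturbed costs need not satisfy its hypothesis.

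These are worst-case results, and they do not rule out useful separation heuristics. They also do not improve the known approximation guarantees for symmetric costs (Zhao et al. 2026) or asymmetric costs (Christalla & Traub 2026). We leave open whether the base 2 in Proposition 2 persists when the number of clients is only linear in $p$.
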